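# When does the high-order Moreau envelope smooth? An exact criterion and the critical order three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-order Moreau envelope (HOME) replaces the square in Moreau's regularization by a power $p$. It is the smoothing device in the ItsOPT framework of Kabgani and Ahookhosh, where a large $p$ gives fast convergence. We ask how large $p$ can be before HOME stops being smooth near a minimizer. For every prox-regular cost and every $p>2$, we identify a critical value of the proximal parameter. Below it, HOME has a Lipschitz gradient near the minimizer; above it, points of nondifferentiability accumulate there. We deduce that for $2<p\le 3$ the envelope of every real-analytic function has a Lipschitz gradient near each global minimizer, whatever the parameter. For every $p>3$ there is a quartic polynomial for which this fails for all parameters. For smooth costs with Kurdyka–Łojasiewicz (KL) exponent $\theta\ge 3/4$, the sharp order is $(4\theta-1)/(2\theta-1)$. Finally, a second envelope restores smoothness at strict minimizers of tame costs with growth of order $p$, but can fail at nonisolated minimizers.

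## 1. Introduction

We study envelopes attached to the nonconvex problem
$$\min_{x\in\mathbb R^n}\ \varphi(x).$$
For $p>1$ and $\gamma>0$, put $K_\gamma(v):=\frac{1}{p\gamma}\|v\|^p$ and $\Phi_x(y):=\varphi(y)+K_\gamma(x-y)$. The *high-order Moreau envelope* (HOME) and the *high-order proximal operator* (HOPE) are
$$\varphi^p_\gamma(x):=\inf_y\Phi_x(y),\qquad \operatorname{prox}^p_{\gamma\varphi}(x):=\operatorname*{argmin}_y\Phi_x(y).$$
Let $\gamma^{\varphi,p}$ be the supremum of those $\gamma$ for which $\varphi^p_\gamma\not\equiv-\infty$. Given a reference point $\bar x$, we call $\gamma\in(0,\gamma^{\varphi,p})$ *admissible* if $\operatorname{prox}^p_{\gamma\varphi}(\bar x)=\{\bar x\}$.

**Assumption 1.1 (Standing assumptions).** Unless stated otherwise:

**(a)** $p>2$, and $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous (lsc) with $\gamma^{\varphi,p}>0$;

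**(b)** some $\gamma$ is admissible at $\bar x$.

Every parameter smaller than an admissible one is admissible. At a global minimizer all $\gamma>0$ are admissible, and at a local minimizer all small $\gamma$ are.

Kabgani and Ahookhosh [6] give HOME two roles. It is the surrogate on which the upper level of ItsOPT runs a zeroth-, first- or second-order method. Its order also controls the speed: for a cost with KL exponent $\theta$, the choice $p=1/(1-\theta)$ makes their zeroth-order method converge linearly. That theorem does not use differentiability of HOME, but first- and second-order upper levels need it. This raises the following question.

> *For which orders $p$ is HOME actually smooth near a minimizer?*

For $p=2$, the kernel dominates any bounded negative curvature of $\varphi$ when $\gamma$ is small. For $p>2$ its Hessian vanishes at the origin. Hence $\Phi_x$ is nonconvex for every $\gamma$ as soon as $\nabla^2\varphi(x)$ has a negative eigenvalue, and the usual argument is unavailable even for polynomials.

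### 1.1. Contribution and related works

**(i) An exact criterion.** Poliquin and Rockafellar [17] proved that the classical envelope of a prox-regular function is locally $C^{1,1}$. Kernels with a positive definite Hessian are treated in [15], and power kernels in Banach spaces in [11]. For convex costs, Lipschitz estimates for HOPE and for the gradient of HOME appear in [10]. Related envelopes are studied in [8, 9].

The closest work is [7]. It proves differentiability of HOME for prox-regular costs when $p\le2$, and for $q$-prox-regular costs when $2\le p\le q$. For $q>2$, however, a $C^2$ function is $q$-prox-regular only if it is locally convex. Theorem 3.4 covers all prox-regular costs and all $p>2$, and it gives the exact threshold in $\gamma$. The threshold is positive if and only if the negative curvature of $\varphi$ at a subgradient $\zeta$ is $O(\|\zeta\|^{(p-2)/(p-1)})$.

**(ii) The critical order three.** At a local minimizer of a $C^4$ cost with the KL property, the criterion holds automatically for $p\le3$. No larger order works, even for quartic polynomials (Corollary 4.4). Theorems 4.2 and 4.3 give sharp orders in terms of the smoothness and the KL exponent, and they include two classes of nonsmooth costs. In particular, the order $1/(1-\theta)$ of [6] is guaranteed to give a smooth envelope exactly when $\theta\le3/4$. We know of no earlier result of this kind.

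**(iii) A remedy for larger orders.** We apply the criterion to $-\varphi^p_\gamma$. This shows that the order-$p$ version of the Lasry–Lions double envelope [14] is $C^{1,1}$ near minimizers at which a tame cost has growth of order $p$ (Theorem 5.1). Unlike the quadratic version, it can be nonsmooth near nonisolated minimizers (Example 5.2).

### 1.2. Paper organization

Section 2 collects the tools. Section 3 proves the criterion, and Section 4 derives the sharp orders. Section 5 treats the double envelope, and Section 6 concludes.

## 2. Preliminaries and notation

We write $\mathbf B(x;r)$ for the open Euclidean ball and $\partial$ for the limiting subdifferential [18]. A point $y$ is *stationary* for a function $F$ if $0\in\partial F(y)$. The letter $C$ denotes constants that may change from line to line, and $a\asymp b$ means $b/C\le a\le Cb$.

Let $s=k+\nu$ with $k\in\{2,3\}$ and $\nu\in(0,1]$. A function is *$s$-smooth* if its $k$th derivative is $\nu$-Hölder. Thus $C^4$ functions are locally $4$-smooth.

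Put
$$\alpha:=\frac{p-2}{p-1},\qquad c_\gamma:=\gamma^{-\frac1{p-1}},$$
$$J_\gamma(\zeta):=(\gamma\|\zeta\|)^{\frac1{p-1}}\frac{\zeta}{\|\zeta\|},\qquad A(\zeta):=\|\zeta\|^\alpha\Big(I+(p-2)\frac{\zeta\zeta^T}{\|\zeta\|^2}\Big),$$
with $J_\gamma(0)=0$ and $A(0)=0$. The map $J_\gamma$ is the inverse of $\nabla K_\gamma$, and
$$\nabla^2K_\gamma(J_\gamma(\zeta))=c_\gamma A(\zeta).\tag{2.1}$$

The graph of $\partial\varphi$ is localized by the sets
$$\Gamma_\varepsilon:=\{(y,\zeta):\ \zeta\in\partial\varphi(y),\ \|y-\bar x\|<\varepsilon,\ \|\zeta\|<\varepsilon,\ \varphi(y)<\varphi(\bar x)+\varepsilon\}.$$
For a pair $(y,\zeta)$ in this graph, let
$$E_{y,\zeta}(h):=\varphi(y+h)-\varphi(y)-\langle\zeta,h\rangle.$$
The function $\varphi$ is *prox-regular* at $\bar x$ (always for the subgradient $0$) if $0\in\partial\varphi(\bar x)$ and there are $\varepsilon_0,\rho>0$ with
$$E_{y,\zeta}(h)\ge-\tfrac\rho2\|h\|^2\qquad\text{for }(y,\zeta)\in\Gamma_{\varepsilon_0},\ \|y+h-\bar x\|\le\varepsilon_0.\tag{2.2}$$

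Write $\Delta(y):=\varphi(y)-\varphi(\bar x)$. We use the *KL property* at $\bar x$ in the following form: for some $\varepsilon>0$,
$$\phi'(\Delta(y))\|\zeta\|\ge1\qquad\text{for all }(y,\zeta)\in\Gamma_\varepsilon\text{ with }\Delta(y)>0.$$
Here $\phi$ is concave and continuous with $\phi(0)=0$, and it is $C^1$ with $\phi'>0$ away from $0$. The property holds with *exponent* $\theta\in(0,1)$ if $\phi(t)=Ct^{1-\theta}$. Real-analytic functions always have such an exponent [16].

**Fact 2.1 (Basic properties [6, Section 3.1]).** Let $p>1$ and $0<\gamma<\gamma^{\varphi,p}$. Then $\Phi_x(y)$ is lsc in $(x,y)$, and it is level-bounded in $y$ locally uniformly in $x$. HOME is finite and continuous. HOPE has nonempty values and a closed graph, and it is locally bounded.

**Fact 2.2 (Courant's mountain pass theorem [19, Theorem II.1.1]).** A coercive $C^1$ function on $\mathbb R^n$ with two distinct strict local minimizers has a stationary point that is not a local minimizer.

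The next two lemmas are essentially known [7, 17]. We prove them in the form needed later.

**Lemma 2.3 (Localization and differentiability).** Let $p\ge2$ and let $\gamma$ be admissible.

**(a)** For each $\varepsilon>0$, all small $\eta>0$ have the following property. If $x\in\mathbf B(\bar x;\eta)$ and $y$ is stationary for $\Phi_x$ with $\Phi_x(y)<\varphi(\bar x)+\eta$, then $(y,\nabla K_\gamma(x-y))\in\Gamma_\varepsilon$. This applies to every $y\in\operatorname{prox}^p_{\gamma\varphi}(x)$.

**(b)** HOPE is a singleton wherever HOME is differentiable. If HOPE is single-valued on an open set, then it is continuous there, HOME is $C^1$ there, and $\nabla\varphi^p_\gamma(x)=\nabla K_\gamma(x-\operatorname{prox}^p_{\gamma\varphi}(x))$.

*Proof.* (a) Take such pairs $(x^j,y^j)$ with $\eta_j\to0$. By Fact 2.1, the sequence $y^j$ is bounded and each cluster point $y$ satisfies $\Phi_{\bar x}(y)\le\varphi(\bar x)$. Hence $y^j\to\bar x$. Moreover, $\nabla K_\gamma(x^j-y^j)\in\partial\varphi(y^j)$ and $\varphi(y^j)<\varphi(\bar x)+\eta_j$, which proves the first claim. A proximal point is stationary, and its value is at most $\varphi(\bar x)+K_\gamma(x-\bar x)<\varphi(\bar x)+\eta$ for small $\eta$.

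(b) If $y,y'$ are proximal points of $x,x'$, then
$$K_\gamma(x'-y')-K_\gamma(x-y')\le\varphi^p_\gamma(x')-\varphi^p_\gamma(x)\le K_\gamma(x'-y)-K_\gamma(x-y).$$
By the right inequality, a gradient at $x$ must equal $\nabla K_\gamma(x-y)$, and this determines $y$. A single-valued HOPE is continuous by Fact 2.1. The two inequalities then give the gradient formula. ∎

**Lemma 2.4 (The classical envelope).** Assume (2.2) and fix $\lambda\in(0,1/\rho)$. Let
$$f(w):=\min_{\|y-\bar x\|\le\varepsilon_0}\Big\{\varphi(y)+\frac1{2\lambda}\|w-y\|^2\Big\},$$
and let $P(w)$ be the set of minimizers.

**(a)** The map $(y,\zeta)\mapsto y+\lambda\zeta$ is injective on $\Gamma_{\varepsilon_0}$.

**(b)** For each $\varepsilon\in(0,\varepsilon_0]$ there is $R>0$ such that, on $\mathbf B(\bar x;2R)$, the map $P$ is single-valued and continuous, $f$ is $C^1$, $w=P(w)+\lambda\nabla f(w)$, and $(P(w),\nabla f(w))\in\Gamma_\varepsilon$.

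**(c)** Let $w,w+h\in\mathbf B(\bar x;2R)$, $(y,\zeta):=(P(w),\nabla f(w))$ and $u:=P(w+h)-y$. If $\|y+h-\bar x\|\le\varepsilon_0$, then
$$E_{y,\zeta}(h)\ \ge\ f(w+h)-f(w)-\langle\zeta,h\rangle\ =\ E_{y,\zeta}(u)+\frac1{2\lambda}\|h-u\|^2.\tag{2.3}$$

*Proof.* (a) Adding two instances of (2.2) gives $\langle\zeta_1-\zeta_2,y_1-y_2\rangle\ge-\rho\|y_1-y_2\|^2$. Since $\lambda\rho<1$, the map is injective.

(b) By (2.2) at $(\bar x,0)$, we have $P(\bar x)=\{\bar x\}$. Apply Lemma 2.3 with order $2$ to the restriction of $\varphi$ to the closed ball, and use (a).

(c) Expanding the square gives, for every $v$,
$$\varphi(y+v)+\tfrac1{2\lambda}\|w+h-y-v\|^2-f(w)-\langle\zeta,h\rangle=E_{y,\zeta}(v)+\tfrac1{2\lambda}\|h-v\|^2.$$
The minimum over feasible $v$ is attained at $v=u$, and $v=h$ is feasible. ∎

## 3. An exact criterion for the smoothness of HOME

**Definition 3.1 (Critical parameter and negative curvature).** A pair $(y,\zeta)$ with $\zeta\in\partial\varphi(y)$ is *$c$-regular* for $\varphi$ if
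$$E_{y,\zeta}(h)\ge-\frac c2\langle A(\zeta)h,h\rangle+o(\|h\|^2)\qquad(h\to0).$$
The remainder need not be uniform in $(y,\zeta)$. Let $\Lambda_p\in[0,\infty]$ be the infimum of all $c>0$ such that, for some $\varepsilon>0$, every pair in $\Gamma_\varepsilon$ is $c$-regular. The *critical parameter* and the *negative curvature* are
$$\gamma_p^*:=\Lambda_p^{1-p}\in[0,\infty],\qquad \kappa(y,\zeta):=\max\Big\{0,\,-\liminf_{h\to0}\frac{2E_{y,\zeta}(h)}{\|h\|^2}\Big\}.$$

For a $C^2$ cost, $c$-regularity means $\nabla^2\varphi(y)+cA(\nabla\varphi(y))\succeq0$, and $\kappa$ is the negative part of the least eigenvalue of $\nabla^2\varphi(y)$. Since $\|\zeta\|^\alpha I\preceq A(\zeta)\preceq(p-1)\|\zeta\|^\alpha I$, we always have
$$\Lambda_p\ \le\ \lim_{\varepsilon\downarrow0}\ \sup_{(y,\zeta)\in\Gamma_\varepsilon}\frac{\kappa(y,\zeta)}{\|\zeta\|^\alpha}\ \le\ (p-1)\Lambda_p,\tag{3.1}$$
where $0/0=0$ and $t/0=\infty$ for $t>0$.

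### 3.1. From curvature to global optimality

The first step turns this infinitesimal condition into global optimality in the nonconvex subproblem. It is a local form of a principle from Hamilton–Jacobi theory, that smoothness persists until characteristics focus; see [1]. We must handle the degeneracy of the kernel at the origin, and we have no information at the boundary of the ball. One modification of the kernel deals with both.

**Proposition 3.2 (Stationary points are minimizers).** Let $0<c<c_\gamma$, and let $f$ be $C^1$ near the closure of $\mathbf B(x;R)$. Suppose that $(z,\nabla f(z))$ is $c$-regular for $f$ at every $z\in\mathbf B(x;R)$. Then every stationary point $y\in\mathbf B(x;R)$ of $f+K_\gamma(x-\cdot)$ minimizes this function over $\mathbf B(x;R)$.

*Proof.* Take $x=0$ and fix $R'\in(\|y\|,R)$. Put
$$g_0(t):=t^{\frac1{p-1}}/c_\gamma,\qquad g_1(t):=t^{\frac1{p-1}}/c,$$
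so that $g_0'<g_1'$. Define $T$ by $g_0(T)=R'$, and let $\delta\in(0,T)$. Choose a $C^1$ bijection $g:[0,\infty)\to[0,R)$ such that

- $g'>0$ on $[0,\infty)$ and $g'<g_1'$ on $(0,\infty)$;
- $g=g_0$ on $[\delta,T]$;
- $g(t)=R-b/t$ for all large $t$, with some $b>0$.

To construct $g$, extend $g_0'|_{[\delta,T]}$ to a continuous positive function below $g_1'$ that is eventually a multiple of $t^{-2}$. The integral of such an extension over $[0,\delta]$ can be any number in $(0,g_1(\delta))$, and we choose $g_0(\delta)$. Since $g_1$ is unbounded, the integral over $[T,\infty)$ can be any positive number, and we choose $R-R'$.

On $\mathbf B(0;R)$ define
$$\omega(z):=\int_0^{\|z\|}g^{-1}(r)\,dr,\qquad F:=f+\omega.$$
Since $g^{-1}(r)=b/(R-r)$ near $R$, the $C^1$ function $F$ tends to $+\infty$ at the boundary. We have $\nabla\omega=\nabla K_\gamma$ at $0$ and for $g_0(\delta)\le\|z\|\le R'$. Hence $y$ is stationary for $F$ when $\delta$ is small. Also,
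$$|\omega(z)-K_\gamma(z)|\le\delta g_0(\delta)\qquad\text{for }\|z\|\le R'.\tag{3.2}$$

Let $z$ be any stationary point of $F$. Put $\zeta:=\nabla f(z)=-\nabla\omega(z)$ and $t:=\|\zeta\|=g^{-1}(\|z\|)$.

If $z\ne0$, then $\zeta$ is parallel to $z$. The matrix $\nabla^2\omega(z)$ has eigenvalue $1/g'(t)$ along $z$ and $t/g(t)$ on $z^\perp$. The corresponding eigenvalues of $cA(\zeta)$ are
$$c(p-1)t^\alpha=1/g_1'(t),\qquad ct^\alpha=t/g_1(t).$$
Since $g'<g_1'$ and $g<g_1$, we get $\nabla^2\omega(z)\succ cA(\zeta)$.

If $z=0$, then $A(\zeta)=0$ and $\omega(h)=\|h\|^2/(2g'(0))+o(\|h\|^2)$.

In both cases, $c$-regularity shows that $z$ is a strict local minimizer of $F$. The ball is diffeomorphic to $\mathbb R^n$, so Fact 2.2 shows that $y$ is the only stationary point of $F$. It is therefore the global minimizer of $F$. Now use (3.2), let $\delta\downarrow0$, and then let $R'\uparrow R$. ∎

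The second step is a version of Mather's shortening lemma from optimal transport; compare [20, Chapter 8].

**Lemma 3.3 (Shortening inequality).** For each $\tau\in(0,1)$ there is $L=L(p,\tau)$ such that, for $a,b,h\in\mathbb R^n$,
$$\|a\|^p+\|b\|^p\le\|a-h\|^p+\|b+h\|^p\quad\Longrightarrow\quad\|h\|\le L\|h-\tau(a-b)\|.$$

*Proof.* Put $K:=K_1$, $d:=a-b$, $e:=h-\tau d$ and $S:=\|a\|+\|b\|$. It suffices to prove $\|d\|\le C\|e\|$, so assume $\|e\|<\|d\|$. By the symmetry $(a,b,h)\mapsto(b,a,-h)$, assume also $\|b\|\ge\|a\|$. Then $\|b+td\|\ge S/4$ for $t\in[0,1/4]$.

Let $a':=a-\tau d$ and $b':=b+\tau d$. Since $\nabla^2K(v)\succeq\|v\|^{p-2}I$,
$$D:=K(a)+K(b)-K(a')-K(b')=\int_0^\tau\!\!\int_0^{1-\tau}\langle\nabla^2K(b+(t+t')d)\,d,d\rangle\,dt\,dt'\ge\frac{S^{p-2}\|d\|^2}{C}.$$
On the other hand, the hypothesis gives
$$D\le K(a'-e)-K(a')+K(b'+e)-K(b')=\int_0^1\langle\nabla K(b'+te)-\nabla K(a'-te),e\rangle\,dt.$$
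The two arguments of $\nabla K$ have norm at most $2S$ and differ by at most $3\|d\|$. Thus $D\le3(p-1)(2S)^{p-2}\|d\|\|e\|$. Comparing the two bounds proves the claim. ∎

### 3.2. The criterion

**Theorem 3.4 (Exact criterion).** Let $\varphi$ be prox-regular at $\bar x$, and let $\gamma$ be admissible.

**(a)** If $\gamma<\gamma_p^*$, then near $\bar x$ HOPE is single-valued and Lipschitz, and HOME is $C^{1,1}$. Moreover, there is $\eta>0$ such that, for $x\in\mathbf B(\bar x;\eta)$, the only stationary point of $\Phi_x$ with value below $\varphi(\bar x)+\eta$ is its global minimizer.

**(b)** If $\gamma>\gamma_p^*$, then every neighborhood of $\bar x$ contains a point at which HOPE is multivalued and HOME is not differentiable.

*Proof.* Let $\lambda$, $f$ and $P$ be as in Lemma 2.4.

(a) Choose $\gamma'\in(\gamma,\gamma_p^*)$ and constants $\Lambda_p<c<c'<c_{\gamma'}$. Take $\varepsilon\le\varepsilon_0$ so small that all pairs in $\Gamma_\varepsilon$ are $c$-regular and
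$$\lambda c(p-1)\varepsilon^\alpha<1-c/c'.$$
Let $R$ be given by Lemma 2.4(b).

*Step 1: $f$ is $c'$-regular on $\mathbf B(\bar x;2R)$.* Fix $w$ in this ball and let $(y,\zeta):=(P(w),\nabla f(w))$. For small $\delta>0$, the matrix $M:=cA(\zeta)+\delta I$ satisfies $1-\lambda\|M\|\ge c/c'$. The vector $u$ in (2.3) tends to $0$ with $h$. Hence, for small $h$,
$$\begin{aligned}f(w+h)-f(w)-\langle\zeta,h\rangle&\ge-\tfrac12\langle Mu,u\rangle+\tfrac1{2\lambda}\|h-u\|^2\\&\ge-\tfrac12\langle M(I-\lambda M)^{-1}h,h\rangle\ \ge\ -\tfrac{c'}{2c}\langle Mh,h\rangle.\end{aligned}$$
The second inequality comes from minimizing over $u\in\mathbb R^n$. Since $\delta$ is arbitrary, $(w,\zeta)$ is $c'$-regular for $f$.

*Step 2: a uniform lower estimate for $\varphi$.* Choose $\varepsilon'\le\varepsilon$ with
$$(1+\lambda)\varepsilon'+(\gamma'\varepsilon')^{\frac1{p-1}}<R/2.$$
Let $(y,\zeta)\in\Gamma_{\varepsilon'}$ and $y+h\in\mathbf B(\bar x;\varepsilon')$. Put $w:=y+\lambda\zeta$ and $a:=J_{\gamma'}(\zeta)$. The points $w$, $w+h$ and $w+a$ lie in $\mathbf B(\bar x;R/2)$.

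By Lemma 2.4(a) and (b), $P(w)=y$ and $\nabla f(w)=\zeta$. Thus $w$ is stationary for $f+K_{\gamma'}(w+a-\cdot)$. Proposition 3.2 on $\mathbf B(w+a;R)$, together with (2.3), gives
$$\varphi(y+h)-\varphi(y)\ \ge\ f(w+h)-f(w)\ \ge\ K_{\gamma'}(a)-K_{\gamma'}(a-h).\tag{3.3}$$

*Step 3: the Lipschitz estimate.* Take $\eta$ from Lemma 2.3(a) for $\varepsilon'$. For $i=1,2$, let $x_i\in\mathbf B(\bar x;\eta)$, and let $y_i$ be stationary for $\Phi_{x_i}$ with value below $\varphi(\bar x)+\eta$. With $\zeta_i:=\nabla K_\gamma(x_i-y_i)$ we have $(y_i,\zeta_i)\in\Gamma_{\varepsilon'}$. Also,
$$x_i=y_i+\tau a_i,\qquad a_i:=J_{\gamma'}(\zeta_i),\qquad\tau:=(\gamma/\gamma')^{\frac1{p-1}}\in(0,1).$$
Put $h:=y_2-y_1$. Adding (3.3) for $(y_1,\zeta_1,h)$ and for $(y_2,\zeta_2,-h)$ yields
$$\|a_1\|^p+\|a_2\|^p\le\|a_1-h\|^p+\|a_2+h\|^p.$$
Since $h-\tau(a_1-a_2)=x_2-x_1$, Lemma 3.3 gives $\|y_2-y_1\|\le L\|x_2-x_1\|$. This proves the claims about stationary points and HOPE. The claim about HOME follows from Lemma 2.3(b), because $\nabla K_\gamma$ is locally Lipschitz.

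(b) Suppose that HOPE is a singleton $\{y(x)\}$ on an open neighborhood $U$ of $\bar x$. Put $\zeta(x):=\nabla K_\gamma(x-y(x))$, and shrink $U$ so that $(y(x),\zeta(x))\in\Gamma_{\varepsilon_0}$.

The map $W(x):=y(x)+\lambda\zeta(x)$ is continuous and fixes $\bar x$. It is injective, by Lemma 2.4(a) and the identity $x=y(x)+J_\gamma(\zeta(x))$. By invariance of domain, $W(U)$ is a neighborhood of $\bar x$. Using Lemma 2.4(a) again, for small $\varepsilon$ every $(y,\zeta)\in\Gamma_\varepsilon$ equals $(y(x),\zeta(x))$ for some $x\in U$.

For such a pair put $v:=J_\gamma(\zeta)$. Optimality of $y$ and (2.1) give
$$\varphi(y+h)-\varphi(y)\ge K_\gamma(v)-K_\gamma(v-h)=\langle\zeta,h\rangle-\frac{c_\gamma}2\langle A(\zeta)h,h\rangle+o(\|h\|^2).$$
Hence $\Lambda_p\le c_\gamma$, that is, $\gamma\le\gamma_p^*$, a contradiction. So HOPE is multivalued at points arbitrarily close to $\bar x$, and HOME is not differentiable there by Lemma 2.3(b). ∎

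We say that the order $p$ *smooths* $\varphi$ at $\bar x$ if HOME is differentiable near $\bar x$ for some admissible $\gamma$. Theorem 3.4 and (3.1) give the following characterization.

**Corollary 3.5 (Smoothing orders).** If $\varphi$ is prox-regular at $\bar x$, the following are equivalent:

**(a)** the order $p$ smooths $\varphi$ at $\bar x$;

**(b)** for every small $\gamma>0$, HOME is $C^{1,1}$ near $\bar x$;

**(c)** $\kappa(y,\zeta)\le C\|\zeta\|^{\frac{p-2}{p-1}}$ on $\Gamma_\varepsilon$, for some $C,\varepsilon>0$.

**Remark 3.6.** The $q$-prox-regularity of [7] is (2.2) with $\|h\|^q$ in place of $\|h\|^2$. For $q>2$ it forces $\kappa=0$, so $\gamma_p^*=\infty$ for every $p>2$. In particular, the restriction $p\le q$ in [7] is then unnecessary.

**Example 3.7 (An exact threshold).** Let $\varphi(x)=x_1^2x_2^2$, $\bar x=0$ and $p=4$. On the unit circle put $b:=2|x_1x_2|=\|\nabla\varphi(x)\|\le1$. Then
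$$\kappa=\sqrt{1+3b^2}-1\le b\le b^{2/3}.$$
Equality holds on the diagonals, where the direction of negative curvature is orthogonal to the gradient. By homogeneity, $\gamma_4^*=1$. Thus $\varphi^4_\gamma$ is $C^{1,1}$ near $0$ for $\gamma<1$, and it is differentiable on no neighborhood of $0$ for $\gamma>1$.

## 4. Sharp smoothing orders under the KL property

In this section $\bar x$ is a local minimizer, except in Remark 4.5(c). We bound the negative curvature by the optimality gap $\Delta$, and the gap by the subgradient.

### 4.1. Orders that always smooth

Part (a) of the next lemma is a classical estimate for nonnegative functions, familiar from [5]. The manifolds in part (c) are the identifiable manifolds of [4].

**Lemma 4.1 (Curvature near a minimizer).** In each of the following cases, $\varphi$ is prox-regular at $\bar x$ and, for some $C,\varepsilon>0$,
$$\kappa(y,\zeta)\le C\big(\Delta(y)^\beta+\|\zeta\|\big)\qquad\text{on }\Gamma_\varepsilon.\tag{4.1}$$

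**(a)** $\varphi$ is $s$-smooth near $\bar x$ with $s\in(2,4]$. Here $\beta=1-2/s$.

**(b)** Near $\bar x$, $\varphi=\psi^r$, where $r>1$ and $\psi\ge0$ is finite and weakly convex with $\psi(\bar x)=0$. Here $\beta=1-1/r$.

**(c)** $\varphi$ is prox-regular at $\bar x$, and there is a $C^4$ submanifold $\mathcal M$ such that $\varphi|_{\mathcal M}$ is $C^4$ and $y\in\mathcal M$ for all $(y,\zeta)$ in some $\Gamma_{\varepsilon_1}$. Here $\beta=1/2$.

*Proof.* (a) A $C^2$ function is prox-regular. Let $y$ be near $\bar x$, let $e$ be a unit vector, and let $t>0$ be small. The odd Taylor terms cancel in the symmetric sum, so
$$0\le\Delta(y+te)+\Delta(y-te)\le2\Delta(y)+t^2\langle\nabla^2\varphi(y)e,e\rangle+Ct^s.$$
Hence $\kappa\le2\Delta(y)t^{-2}+Ct^{s-2}$. Take $t=\Delta(y)^{1/s}$, or let $t\downarrow0$ if $\Delta(y)=0$.

(b) By the chain rule, $\zeta=r\psi(y)^{r-1}\xi$ with $\xi\in\partial\psi(y)$. Convexity of $t\mapsto t^r$ and weak convexity of $\psi$ give
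$$\varphi(y+h)-\varphi(y)\ge r\psi(y)^{r-1}\big(\psi(y+h)-\psi(y)\big)\ge\langle\zeta,h\rangle-C\psi(y)^{r-1}\|h\|^2$$
for $y$ and $y+h$ near $\bar x$. This proves both claims.

(c) Let $\chi$ be a $C^4$ bi-Lipschitz parametrization of $\mathcal M$ near $\bar x$, and let $(y,\zeta)\in\Gamma_\varepsilon$ with $\varepsilon$ small. By (2.2), the function $\varphi\circ\chi-\langle\zeta,\chi\rangle$ is stationary at $\chi^{-1}(y)$. By (a) applied to $\varphi\circ\chi$, its Hessian there is at least $-C(\Delta(y)^{1/2}+\|\zeta\|)I$.

Therefore, after enlarging $C$, every $m>C(\Delta(y)^{1/2}+\|\zeta\|)$ satisfies
$$E_{y,\zeta}(u)\ge-\tfrac m2\|u\|^2\qquad\text{for all small }u\text{ with }y+u\in\mathcal M.$$
For small $\varepsilon$ we may take $m\le1/(2\lambda)$. Apply (2.3) at $w=y+\lambda\zeta$, noting that $P(w+h)\in\mathcal M$ by Lemma 2.4(b). For small $h$ we get
$$E_{y,\zeta}(h)\ge-\tfrac m2\|u\|^2+\tfrac1{2\lambda}\|h-u\|^2\ge-m\|h\|^2.$$
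Thus $\kappa(y,\zeta)\le2m$, and (4.1) follows. ∎

Case (b) includes $\|F(x)\|_1^2$ at a zero of a $C^2$ map $F$. Case (c) includes the sum of a $C^4$ function and $\|\cdot\|_1$ under strict complementarity.

**Theorem 4.2 (Smoothing under the KL property).** Let $\varphi$ be prox-regular at the local minimizer $\bar x$, and let (4.1) hold with $\beta\in(0,1)$.

**(a)** If $\varphi$ has the KL property at $\bar x$, then $\gamma_p^*=\infty$ for $2<p\le1+\frac1{1-\beta}$.

**(b)** Suppose the KL property holds with exponent $\theta$. Put
$$p(\beta,\theta):=1+\frac{\theta}{\theta-\beta}\quad\text{if }\theta>\beta,\qquad p(\beta,\theta):=\infty\quad\text{otherwise}.$$
Then $\gamma_p^*=\infty$ for $2<p<p(\beta,\theta)$, and $\gamma_p^*>0$ for $p=p(\beta,\theta)<\infty$.

*Proof.* For small $\varepsilon$ we have $0\le\Delta<\varepsilon$ on $\Gamma_\varepsilon$.

(a) Concavity gives $t\phi'(t)\le\phi(t)$, so the KL inequality implies $\Delta(y)\le\phi(\varepsilon)\|\zeta\|$ on $\Gamma_\varepsilon$. The condition on $p$ says that $\alpha\le\beta$. Hence
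$$\kappa(y,\zeta)\le C\big(\phi(\varepsilon)^\beta+\varepsilon^{1-\alpha}\big)\|\zeta\|^\alpha\qquad\text{on }\Gamma_\varepsilon,$$
and (3.1) gives $\Lambda_p=0$.

(b) Now $\Delta(y)^\theta\le C\|\zeta\|$, so $\kappa\le C(\|\zeta\|^{\beta/\theta}+\|\zeta\|)$. The two conditions on $p$ say that $\alpha<\beta/\theta$ and $\alpha=\beta/\theta$, respectively. Apply (3.1). ∎

Thus the KL property alone gives every order up to $1+s/2$, $1+r$ and $3$ in the three cases of Lemma 4.1.

### 4.2. Sharpness

Each cost in the next theorem is nonnegative and vanishes only at $\bar x=0$, so every $\gamma>0$ is admissible.

**Theorem 4.3 (Sharpness of the orders).**

**(a)** Let $s>2$, $\beta=1-2/s$ and $\theta\in[1-1/s,1)$. There is a cost on $\mathbb R^2$ with KL exponent $\theta$ that no order $p>p(\beta,\theta)$ smooths. It is of the type in Lemma 4.1(b) with $r=s/2$, and it is $s$-smooth near $0$ if $s\le4$.

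**(b)** For an integer $m\ge2$, an order $p>2$ smooths
$$x_1^{2m}-x_1^mx_2^2+x_2^4$$
if and only if $p\le3+\frac1{m-1}$.

**(c)** For $n\ge2$, no order $p>3+\frac1{2^{n-1}-1}$ smooths the quartic polynomial
$$\sum_{i=1}^{n-2}(x_i^2-x_{i+1})^2+x_{n-1}^4-x_{n-1}^2x_n^2+x_n^4.$$

*Proof.* By Corollary 3.5, an order fails to smooth if $\kappa/\|\nabla\varphi\|^\alpha$ is unbounded along a curve tending to $0$.

(a) Put $\ell:=1/(1-\theta)$ and $a:=\ell/s\ge1$. For $x\ne0$, define $d=d(x)>0$ by $x_1^2/d^2+x_2^2/d^{2a}=1$, and set
$$N(x):=d^a\exp(-ax_2^2/d^{2a}),\qquad N(0):=0,\qquad\varphi:=N^s.$$
The function $N$ is smooth away from $0$, satisfies $N\asymp d^a$, and scales as $N(tx_1,t^ax_2)=t^aN(x)$ for $t>0$.

*Regularity.* Under this scaling, a $j$th partial derivative of $N^\sigma$ has degree at least $a(\sigma-j)$. Therefore
$$\|D^j(N^\sigma)\|\le CN^{\sigma-j}\qquad\text{on a punctured neighborhood of }0.$$
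So $N$ is Lipschitz near $0$, say with constant $L$. Likewise $N^2$ is $C^{1,1}$ near $0$, hence weakly convex, and $\varphi=(N^2)^{s/2}$.

If $s=k+\nu\le4$, the same bound shows that $\varphi$ is $C^k$. To see that $D^k\varphi$ is $\nu$-Hölder, take $x,x'$ near $0$. If $N(x)\le2L\|x-x'\|$, use $\|D^k\varphi\|\le CN^\nu$ at both points. Otherwise $N\ge L\|x-x'\|$ on the segment $[x,x']$, and we integrate $\|D^{k+1}\varphi\|\le CN^{\nu-1}$ along it.

*KL exponent.* Euler's identity gives $\ell\varphi=x_1\partial_1\varphi+ax_2\partial_2\varphi\le a\|x\|\|\nabla\varphi\|$. Near $0$ we also have $\|x\|\le d\le C\varphi^{1/\ell}$. Hence $\varphi^\theta\le C\|\nabla\varphi\|$.

*Curvature.* We have $d(1,x_2)=1+\frac12x_2^2+O(x_2^4)$, so $N(1,x_2)=1-\frac a2x_2^2+O(x_2^4)$. By scaling,
$$\|\nabla\varphi(t,0)\|=\ell t^{\ell-1}=\ell t^{\ell\theta},\qquad\partial_2^2\varphi(t,0)=-\ell t^{\ell-2a}=-\ell t^{\ell\beta}.$$
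The ratio is unbounded as $t\downarrow0$ when $\alpha\theta>\beta$, that is, when $p>p(\beta,\theta)$.

(b) Near $0$ we have $\varphi\ge\frac12(x_1^{2m}+x_2^4)\ge\|x\|^{2m}/C$. Also $\varphi=\frac1{2m}x_1\partial_1\varphi+\frac14x_2\partial_2\varphi$. As in (a), the KL property holds with $\theta=1-\frac1{2m}$, and Theorem 4.2(b) gives the "if" part.

At $(t,0)$ we have $\|\nabla\varphi\|=2mt^{2m-1}$ and $\kappa\ge2t^m$. The ratio is unbounded when $\alpha(2m-1)>m$, that is, when $p>3+\frac1{m-1}$.

(c) Let $m:=n-1$. Set $x_n:=0$, $x_m:=t$ and $e_{m-1}:=2t^3$. For $i=m-1,\dots,1$ define
$$x_i:=(x_{i+1}+e_i)^{1/2},\qquad e_{i-1}:=2x_ie_i.$$
At this point all partial derivatives vanish except $\partial_1\varphi=2e_0$. As $t\downarrow0$ we have $x_i\asymp t^{2^{i-m}}$, and hence $e_0\asymp t^{4-2^{1-m}}$. Meanwhile $\partial_n^2\varphi=-2t^2$. The ratio is unbounded when $\alpha(4-2^{1-m})>2$, that is, when $p>3+\frac1{2^m-1}$. ∎

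**Corollary 4.4 (The critical order three).** Consider costs that are $4$-smooth near a local minimizer $\bar x$ and have the KL property there. This includes all real-analytic costs.

**(a)** For $2<p\le3$ and every admissible $\gamma$, HOME is $C^{1,1}$ near $\bar x$. For each $p>3$ there is a quartic polynomial whose HOME, for every $\gamma>0$, is differentiable on no neighborhood of the unique minimizer.

**(b)** If the KL exponent is $\theta\in(\frac12,1)$, then every order $2<p\le\frac{4\theta-1}{2\theta-1}$ smooths. This bound is sharp for $\theta\ge\frac34$. The order $p=\frac1{1-\theta}$ smooths all such costs if and only if $\theta\le\frac34$.

**(c)** For $n\ge2$, let $p_n$ be the supremum of the orders that smooth every quartic polynomial on $\mathbb R^n$ that is bounded below, at each of its local minimizers. Then
$$3+\frac1{2\cdot9^{\,n-1}-1}\ \le\ p_n\ \le\ 3+\frac1{2^{\,n-1}-1}.$$

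*Proof.* Parts (a) and (b) follow from Lemma 4.1(a) and Theorems 3.4, 4.2 and 4.3, with $s=4$ and $\beta=\frac12$. For $p=1/(1-\theta)$ we have $\alpha\theta=2\theta-1$, which is at most $\frac12$ exactly when $\theta\le\frac34$.

For (c), D'Acunto and Kurdyka [2] proved that a polynomial of degree $d\ge2$ in $n$ variables has the KL property at each stationary point with exponent $1-1/(d(3d-3)^{n-1})$. Inserting this value with $d=4$ in (b) gives the lower bound. The upper bound is Theorem 4.3(c). ∎

**Remark 4.5.** None of the three hypotheses of Corollary 4.4(a) can be dropped.

**(a)** *The KL property.* The $C^\infty$ function $e^{-1/t^2}\sin^2(1/t)$ has nondegenerate local maxima accumulating at its minimizer $0$. At these points $\zeta=0$ and $\kappa>0$, so no order $p>2$ smooths it.

**(b)** *Smoothness.* The function $x_1^2+3|x_1x_2|+x_2^2$ is semialgebraic and weakly convex, and it grows quadratically. It has $\kappa=1$ in the open quadrants, so no order $p>2$ smooths it at $0$.

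**(c)** *Minimality.* For $x_1x_2^2$ and $p=3$, every $\gamma<\frac13$ is admissible at $0$. However, $\zeta=0$ and $\kappa=2t$ at $(-t,0)$ for $t>0$.

## 5. Restoring smoothness by a double envelope

Following Lasry and Lions [14], define for $0<\mu<\gamma$
$$\varphi^p_{\gamma,\mu}(x):=\sup_z\big\{\varphi^p_\gamma(z)-K_\mu(x-z)\big\}.$$
We call $\varphi$ *tame* if $\varphi$ and $t\mapsto t^p$ (for $t>0$) are definable in a common o-minimal structure. Semialgebraic costs are tame for every $p$. We use two standard facts from [3]. Definable families of nonempty sets have definable selections. A definable function of one variable is $C^1$ and monotone on some interval $(0,r)$.

The next result does not assume that $\varphi$ is prox-regular.

**Theorem 5.1 (Smoothness of the double envelope).** Let $\varphi$ be tame and let $\gamma$ be admissible. Suppose that $\Delta(x)\ge\sigma\|x-\bar x\|^p$ near $\bar x$ for some $\sigma>0$. Then, for every small $\mu>0$, the function $\varphi^p_{\gamma,\mu}$ is $C^{1,1}$ near $\bar x$, satisfies $\varphi^p_{\gamma,\mu}(x)-\varphi(\bar x)\asymp\|x-\bar x\|^p$ there, and has KL exponent $1-1/p$ at $\bar x$.

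*Proof.* Take $\bar x=0$ and $\varphi(0)=0$. Put $\psi:=-\varphi^p_\gamma$, so that $\varphi^p_{\gamma,\mu}=-\psi^p_\mu$. Since $\psi\ge-K_\gamma$ and $\psi(0)=0$, every $\mu<\gamma$ is admissible for $\psi$.

For $x$ near $0$, each $y\in\operatorname{prox}^p_{\gamma\varphi}(x)$ is near $0$. Thus
$$\sigma\|y\|^p+K_\gamma(x-y)\le\varphi^p_\gamma(x)\le K_\gamma(x).$$
It follows that $-\psi(x)\asymp\|x\|^p$ and $\|x-y\|\le\|x\|$.

For small $r$, the function $\psi$ is therefore the supremum on $\mathbf B(0;r)$ of the functions $-\varphi(y)-K_\gamma(\cdot-y)$ with $\|y\|\le2r$. Hence $\psi+Cr^{p-2}\|\cdot\|^2$ is convex on that ball, with $C$ independent of $r$. So $\psi$ is prox-regular at $0$, and its subgradients near $0$ are Fréchet subgradients. Its negative curvature satisfies
$$\kappa(x,\zeta)\le C\|x\|^{p-2}.\tag{5.1}$$

We claim that, near $0$,
$$\|x\|^{p-1}\le C\|\zeta\|\qquad\text{for all }\zeta\in\partial\psi(x).\tag{5.2}$$
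The argument is the one behind the Bochnak–Łojasiewicz inequality; see [13, Lemma 4.3]. If (5.2) fails, there are definable curves $x(r)$ and $\zeta(r)\in\partial\psi(x(r))$ with $\|x(r)\|=r$ and $\|\zeta(r)\|=o(r^{p-1})$. For small $r$, both $x$ and $\psi\circ x$ are $C^1$. Each coordinate of $x'(r)$ has a limit as $r\downarrow0$, and this limit is finite because $\|x(r)\|=r$. Since $\zeta(r)$ is a Fréchet subgradient,
$$(\psi\circ x)'(r)=\langle\zeta(r),x'(r)\rangle=o(r^{p-1}).$$
Thus $\psi(x(r))=o(r^p)$, which contradicts $-\psi(x)\asymp\|x\|^p$.

By (5.1) and (5.2), $\kappa\le C\|\zeta\|^\alpha$. Corollary 3.5 applied to $\psi$ gives the $C^{1,1}$ property.

Finally, since $\mu<\gamma$,
$$\varphi^p_\gamma(x)\le\varphi^p_{\gamma,\mu}(x)\le\sup_z\{K_\gamma(z)-K_\mu(x-z)\}=C\|x\|^p,$$
which proves the growth estimate. The proof of (5.2) now applies to $\varphi^p_{\gamma,\mu}$ and gives $\|x\|^{p-1}\le C\|\nabla\varphi^p_{\gamma,\mu}(x)\|$. Together with the upper growth bound, this is the KL inequality with exponent $1-1/p$. ∎

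For example, $x_1^6-x_1^3x_2^2+x_2^4$ has KL exponent $5/6$, so the rule of [6] selects $p=6$. By Theorem 4.3(b), HOME smooths this cost only up to order $7/2$. By Theorem 5.1, its double envelope of order $6$ is smooth near $0$ for small $\mu$ and still has exponent $5/6$.

Growth away from the *set* of minimizers is not enough, as the next example shows.

**Example 5.2 (Nonisolated minimizers).** Let $\varphi$ be the indicator function of $Z:=\{(t,\pm t^2,0):t\in\mathbb R\}\subset\mathbb R^3$. Then $\psi:=-\varphi^p_\gamma=-\operatorname{dist}(\cdot,Z)^p/(p\gamma)$. As in the preceding proof, $\psi$ is weakly convex near $0$ and every $\mu<\gamma$ is admissible for it.

For $t>0$, the point $x=(t+2t^3,0,0)$ has the two nearest points $y^\pm=(t,\pm t^2,0)$ in $Z$, at distance $d\asymp t^2$. The average $\zeta$ of the two subgradients $-\nabla K_\gamma(x-y^\pm)$ belongs to $\partial\psi(x)$, and $\|\zeta\|\asymp t^{2p-1}$. Along the third coordinate,
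$$\psi\big(x+(0,0,h)\big)=-\frac{(d^2+h^2)^{p/2}}{p\gamma},$$
so $\kappa(x,\zeta)\ge d^{p-2}/\gamma\asymp t^{2p-4}$.

Since $\alpha(2p-1)>2p-4$, condition (c) of Corollary 3.5 fails. Hence, for all $p>2$ and $0<\mu<\gamma$, the function $\varphi^p_{\gamma,\mu}$ is differentiable on no neighborhood of $0$.

## 6. Conclusions

For prox-regular costs and $p>2$, the local smoothness of HOME is decided by how fast negative curvature decays with the subgradient. Below the critical parameter, HOME has a Lipschitz gradient and the proximal subproblem has no spurious stationary points at low levels. Above it, HOME is nonsmooth arbitrarily close to the reference point.

Three is the largest order that works at the minimizers of all analytic costs. On $[3/4,1)$, the guaranteed order decreases from $4$ to $3$ as the KL exponent grows, while the order prescribed in [6] increases from $4$ to infinity. For exponents above $3/4$, an upper-level method that differentiates the envelope therefore needs further assumptions or a different envelope, such as that of Section 5.

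We have not decided the boundary case $\gamma=\gamma_p^*$, and we do not claim that Theorem 4.2(b) is sharp for exponents below the range of Theorem 4.3(a).
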